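# Tail indices and optimal tuning of Cauchy regression-scale estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many finite moments the regression part of the Cauchy regression-scale estimator has at a fixed sample size. The errors are independent, with a density of exact order $(1+|u|)^{-1-\alpha}$. The design is fixed and of full rank, and $d\ge3$ is the least number of design points at which two distinct fits differ. We determine the tail index for all tuning constants up to $2(d-1)$, except the even integers not exceeding $d$, for which we determine it to within $\alpha$. An explicit constant, depending on $\alpha$, gives the highest index possible for any regression and scale equivariant estimator. For Cauchy errors this index is $d-1$, against at most $d/2+1$ under the tuning proposed for maximal breakdown point. We also find the highest index that such equivariant estimators can combine with a prescribed breakdown point, required uniformly over bounded sets of data.

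**Key Words.** Tail behavior, finite moments, Cauchy maximum likelihood, tuning constant, scale equivariance, breakdown point.

## 1. Introduction

Let the observations follow the linear model
$$y=X\beta+\epsilon,$$
where $X=(x_1,\dots,x_N)^\top$ is a fixed $N\times p$ matrix of rank $p$. The errors $\epsilon_n$ are independent, with a common density $f$ such that, for some $\alpha>0$,
$$c(1+|u|)^{-1-\alpha}\le f(u)\le C(1+|u|)^{-1-\alpha}\qquad\text{for all }u. \tag{1.1}$$
This covers the $t_\alpha$ distributions with any scale. Put $\mathcal N(X)=\max_{\beta\ne0}\#\{n:x_n^\top\beta=0\}$ and
$$d=N-\mathcal N(X),\qquad m=\lceil d/2\rceil,\qquad \rho=\mathcal N(X)-p+1 .$$
Then $N-p=d-1+\rho$, and $\rho\ge0$, with equality for designs in general position. We assume (1.1) and $d\ge3$ throughout.

When only the responses can be contaminated, no regression equivariant estimator has a breakdown point above $m/N$ (Müller 1995). The Cauchy M-estimator with fixed scale reaches this bound (Mizera and Müller 1999). Mizera and Müller (2002) estimated the scale simultaneously, using a likelihood with a tuning constant $K$, and proved that the explosion breakdown point is still $m/N$ when $K=d$. In that sense, estimating the scale costs nothing. We ask whether it costs anything in the tails of the estimator, and which $K$ makes these tails lightest. The criterion is the tail index $\tau$, the supremum of the orders of the finite moments.

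The study of tails at a fixed sample size goes back to Jurečková (1981), whose measure corresponds here to $\tau/\alpha$. He et al. (1990) tied this measure to the number of outliers needed for breakdown, for monotone location estimators, the $\ell_1$ estimator and a class of regression M-estimators. Kušnier and Mizera (2001) obtained related inequalities for translation and scale equivariant location estimators, and Jurečková (2012) treated one-step estimators. For maximum likelihood estimation of a Student location with known scale, Okamura (2025, Theorem 1.5) proved a lower bound on $\tau$ for large $N$, equal to $15N/64$ in the Cauchy case. To our knowledge, neither the tail index of the tuned Cauchy estimators nor the best index under regression and scale equivariance has been determined.

Section 2 reduces the Cauchy estimator to the minimization of a product of residuals. Section 3 derives its tail index for $K\le2(d-1)$, exactly unless $K$ is an even integer not exceeding $d$. The formula involves the design only through $d$ and $\rho$. Section 4 shows that a suitable $K$, depending on $\alpha$, is optimal among all regression and scale equivariant estimators, and gives the exact trade-off between tail index and uniform breakdown point in that class. Section 5 concludes with an example.

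## 2. Cauchy estimators and products of residuals

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $X$, $f$, $K$ and other fixed parameters. We write $|v|_{[i]}$ for the $i$-th largest absolute coordinate of $v\in\mathbb R^N$. By the definition of $d$ and compactness,
$$c\|\beta\|\le|X\beta|_{[d]}\le|X\beta|_{[1]}\le C\|\beta\|. \tag{2.1}$$

The tuned Cauchy objective of Mizera and Müller (2002) is
$$D_K(\beta,\sigma,y)=\sum_{n=1}^N\log\Big(1+\frac{(y_n-x_n^\top\beta)^2}{\sigma^2}\Big)+K\log\sigma,\qquad \sigma>0 .$$
The choice $K=2N/(\nu+1)$ gives the maximum likelihood estimator of $\beta$ for $t_\nu$ errors with unknown scale. We put $\kappa=K/2$ and assume
$$0<\kappa\le d-1 .$$
This is the range $\mathcal N(X)<N-K/2$ of their existence theorem, together with its endpoint.

Suppose that, for some $\delta>0$ and some integer $j>\kappa$,
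$$|y-X\beta|_{[j]}\ge\delta\qquad\text{for all }\beta. \tag{2.2}$$
Then $D_K\ge j\log(1+\delta^2/\sigma^2)+K\log\sigma$. On a sublevel set of $D_K$, this confines $\sigma$ to a compact subset of $(0,\infty)$, and then (2.1) confines $\beta$. Hence minimizers exist, and they stay in one compact set as $y$ ranges over a bounded set on which (2.2) holds.

Call $y$ *generic* if no fit passes through more than $p$ observations. Almost every $y$ is generic, and a generic $y$ satisfies the inequality in (2.2) with $j=N-p$ and some $\delta>0$.

**Definition 1.** Let $y$ be generic. If $\kappa<N-p$, then $\widehat\beta_K(y)$ is the regression part of a global minimizer of $D_K$. If $\kappa=N-p$, which requires $\rho=0$, then $\widehat\beta_K(y)$ is a fit through $p$ observations that minimizes, among such fits, the product of the other $N-p$ absolute residuals.

In the second case, the logarithm of the product equals $\lim_{\sigma\to0}D_K/2$. Ties may be broken in any measurable way without affecting the tail bounds below.

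An estimator $T$, always assumed measurable, is *regression equivariant* if $T(y+X\beta)=T(y)+\beta$. It is *scale equivariant* if $T(\lambda y)=\lambda T(y)$ for $\lambda>0$. We take a version of $\widehat\beta_K$ with both properties: we break ties on the unit vectors orthogonal to the columns of $X$, extend by equivariance, and use least squares for nongeneric $y$.

For a vector $l$, let $S_\kappa(l)$ be the sum of its $\lfloor\kappa\rfloor$ largest coordinates, plus $\kappa-\lfloor\kappa\rfloor$ times the next one if $\kappa$ is not an integer. Define
$$Q(\beta,y)=S_\kappa\big((\log|y_n-x_n^\top\beta|)_{n\le N}\big).$$

**Lemma 1.** *For all generic $y$ and all $\beta$, we have $Q(\widehat\beta_K(y),y)\le Q(\beta,y)+C$.*

**Proof.** We have $0\le\frac12\log(1+u^2)-\log^+|u|\le\frac12\log2$ and
$$S_\kappa(l)=\min_t\Big\{\kappa t+\sum_n(l_n-t)^+\Big\}.$$
Hence $\frac12\inf_\sigma D_K$ differs from $Q$ by at most $\frac N2\log2$, which settles the case $\kappa<N-p$.

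If $\kappa=N-p$, any $p$ rows of $X$ are independent. Given $\beta$, pass to the fit through the $p$ observations with the smallest absolute residuals. Every fitted value moves by at most $C$ times the largest of these $p$ residuals. Each of the other absolute residuals therefore grows at most by the factor $1+C$. □

## 3. Tail indices

By equivariance we take the true parameter to be zero.

**Definition 2** (Tail index). The tail index of a regression equivariant estimator $T$ is
$$\tau(T)=\liminf_{a\to\infty}\frac{-\log P(\|T(\epsilon)\|>a)}{\log a}=\sup\{q\ge0:E\|T(\epsilon)\|^q<\infty\}.$$

Put $\gamma_j(s)=(j-1)s+\rho(s-1)^+$. For $d-\kappa<j\le\kappa$, let
$$s_j=\frac{\kappa-j}{\kappa-d+j},\qquad\phi(j)=\alpha j+\gamma_j(s_j),$$
and define
$$\tau_K=\min\Big\{\alpha\lceil\kappa\rceil,\ \min_{j\in\mathbb Z,\ d-\kappa<j<\kappa}\phi(j)\Big\}, \tag{3.1}$$
an empty minimum being $+\infty$.

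The two terms describe two ways in which the estimator reaches the size $a$. In the first, $\lceil\kappa\rceil$ errors of size $a$ make the scale explode. In the second, only $j$ errors are that large, but they lie within about $a^{1-s_j}$ of a common false fit.

Fix an $(N-p)\times N$ matrix $H$ whose kernel is the column space of $X$. Let $\operatorname{rk}A$ be the rank of the columns of $H$ indexed by $A$. Any $d-1$ columns are independent, so
$$\min\{\#A,\,d-1\}\le\operatorname{rk}A\le\#A. \tag{3.2}$$

**Lemma 2** (Probability of a residual pattern). *Let $k,l\in\mathbb Z^N$ with all $k_n\ge0$, and put $A_t=\{n:k_n>t\}$ and $B_t=\{n:l_n>t\}$. Let $\mathcal E(k,l)$ be the event that $\max\{0,\lceil\log|\epsilon_n|\rceil\}=k_n$ for all $n$, and that some $\beta$ satisfies $|\epsilon_n-x_n^\top\beta|\le e^{l_n}$ for all $n$. Then, with $C$ independent of $k$ and $l$,*
$$-\log P(\mathcal E(k,l))\ge\alpha\sum_{t\ge0}\#A_t+\sum_{t\in\mathbb Z}\big[\operatorname{rk}(A_t\cup B_t)-\operatorname{rk}B_t\big]-C .$$

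**Proof.** Let $\Pi_l=\prod_n[-e^{l_n},e^{l_n}]$, and let $U$ and $V$ be independent and uniform on $\Pi_k$ and $\Pi_l$. By (1.1) and the convexity of $H\Pi_l$,
$$P(\mathcal E(k,l))\le Ce^{-\alpha\sum k_n}P(HU\in H\Pi_l)\le Ce^{-\alpha\sum k_n}P\big(H(U+V)\in2H\Pi_l\big).$$
Call $I$ a basis if the submatrix $H_I$ is square and invertible, and let $w(l)$ be the maximum of $\sum_{n\in I}l_n$ over all bases. The volume formula for zonotopes (Shephard 1974) gives
$$\operatorname{vol}(H\Pi_l)=2^{N-p}\sum_I|\det H_I|\prod_{n\in I}e^{l_n}\le Ce^{w(l)}.$$
The coordinates of $U+V$ are independent, with densities at most $e^{-\max(k_n,l_n)}$. Conditioning on the coordinates outside a basis shows that $H(U+V)$ has density at most $Ce^{-w(k\vee l)}$, where $k\vee l$ is the coordinatewise maximum. Thus
$$-\log P(\mathcal E(k,l))\ge\alpha\sum_nk_n+w(k\vee l)-w(l)-C .$$

A basis has at most $\operatorname{rk}B_t$ elements in $B_t$. The basis chosen greedily in decreasing order of $l_n$ has exactly that many, for every $t$. Hence
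$$w(l)=(N-p)t_0+\sum_{t\ge t_0}\operatorname{rk}B_t$$
for all sufficiently negative integers $t_0$. The same holds for $k\vee l$ with the sets $A_t\cup B_t$. Finally, $\sum_nk_n=\sum_{t\ge0}\#A_t$. □

**Proposition 3** (Upper bound on the tail). *For $0<K\le2(d-1)$, we have $\tau(\widehat\beta_K)\ge\tau_K$.*

**Proof.** Let $r=\epsilon-X\widehat\beta_K$. For an integer $L\ge1$, let $\mathcal F_L$ be the event $2e^L\le|X\widehat\beta_K|_{[d]}<2e^{L+1}$. By (2.1), it suffices to show that
$$P(\mathcal F_L)\le CL^{2N}e^{-\tau_KL}. \tag{3.3}$$

Fix an integer $G\ge\max\{1,\tau_K,\tau_K/\alpha\}$. We discard the events $|\epsilon|_{[1]}>e^{GL}$ and $|r|_{[N-p]}\le e^{-GL}$. The first has probability at most $Ce^{-\alpha GL}$. On the second, $p+1$ absolute residuals are at most $e^{-GL}$. The corresponding rows of $X$ are dependent, so one of finitely many fixed nonzero linear forms in $\epsilon$ is $O(e^{-GL})$. Since $f$ is bounded, this has probability at most $Ce^{-GL}$.

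On the rest of $\mathcal F_L$, put
$$k_n=\max\{0,\lceil\log|\epsilon_n|\rceil\},\qquad l_n=\max\{-GL,\lceil\log|r_n|\rceil\}.$$
At most $CL^{2N}$ pairs $(k,l)$ can occur. Fix one of them, and let $a_t=\#A_t$ and $b_t=\#B_t$. Both sequences are nonincreasing, and $a_t=N$ for $t<0$.

At least $d$ indices satisfy $\max\{|\epsilon_n|,|r_n|\}\ge e^L$, so
$$\#(A_t\cup B_t)\ge d\qquad\text{for }t<L. \tag{3.4}$$
Lemma 2 and (3.2) therefore give $P(\mathcal E(k,l))\le Ce^{-\Lambda}$, where
$$\Lambda=\sum_{t=0}^{L-1}\big[\alpha a_t+(d-1-b_t)^+\big]+\sum_{t<0}(d-1+\rho-b_t)^+ . \tag{3.5}$$

The truncation at $-GL$ does not affect the $\lceil\kappa\rceil\le N-p$ largest residuals. So Lemma 1 with $\beta=0$ yields
$$C\ge S_\kappa(l)-S_\kappa(k)=\sum_{t\in\mathbb Z}\big[\min(b_t,\kappa)-\min(a_t,\kappa)\big].$$
The terms with $t\ge L$ add up to $S_\kappa((l-L)^+)-S_\kappa((k-L)^+)$. This is bounded in absolute value, because $|r_n-\epsilon_n|\le Ce^L$. Consequently
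$$\sum_{t=0}^{L-1}(\kappa-a_t)^+\le\sum_{t<L}(\kappa-b_t)^++C. \tag{3.6}$$

It remains to deduce that $\Lambda\ge\tau_KL-C$. Write $L^{-1}\sum_{t=0}^{L-1}a_t=j+u$, with $j$ an integer and $0\le u<1$. Then $a_{L-1}\le j$, and (3.4) gives $b_t\ge b_{L-1}\ge d-j$ for all $t<L$. We distinguish three cases.

*Case (a): $j\ge\kappa$.* Then $\Lambda\ge\alpha\lceil\kappa\rceil L$.

*Case (b): $j\le d-\kappa$.* The sum on the right of (3.6) vanishes. Hence $a_t\ge\lceil\kappa\rceil$ for all but a bounded number of $t\in\{0,\dots,L-1\}$, and $\Lambda\ge\alpha\lceil\kappa\rceil L-C$.

*Case (c): $d-\kappa<j<\kappa$.* Put $g=\kappa-d+j$, so that $0<g\le j-1$, and let
$$s=\frac1{gL}\sum_{t<L}(\kappa-b_t)^+ .$$
Since $(\kappa-b_t)^+\le g$, the terms with $t\ge0$ contribute at most $1$ to $s$. For the same reason,
$$(q-b_t)^+\ge\frac{q-d+j}{g}\,(\kappa-b_t)^+\qquad\text{for }q\ge\kappa,\ t<L .$$
Using this in (3.5) with $q=d-1$ and $q=d-1+\rho$, we get
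$$\Lambda/L\ge\alpha(j+u)+\gamma_j(s).$$

At integer arguments, the convex function $x\mapsto(\kappa-x)^+$ lies on or above the line through its values at $j$ and $j+1$. So (3.6) implies
$$s\ge(1-u)s_j+us'-C/L,\qquad\text{where }s'=(\kappa-j-1)^+/g .$$
If $s_j>1$, then $2j+1\le d$, and hence $s'\ge1$. Thus $\gamma_j$ is always affine on $[s',s_j]$. It is also increasing and Lipschitz, so
$$\Lambda/L\ge(1-u)\phi(j)+u\big[\alpha(j+1)+\gamma_j(s')\big]-C/L .$$
If $j+1\ge\kappa$, the bracket equals $\alpha\lceil\kappa\rceil$. Otherwise it is at least $\phi(j+1)$, because $s'\ge s_{j+1}$ and $(j-1)/g\ge j/(g+1)$. In both cases $\Lambda\ge\tau_KL-C$, which proves (3.3). □

For the converse we construct data with two clusters. Number the observations so that some $z=Xh$ has support $\{1,\dots,d\}$. The rows $x_n$ with $n>d$ have rank $p-1$, for otherwise a nonzero fit could vanish at one more point. Let $I_0$ index $p-1$ independent rows among them, and let $Z$ index the other $\rho$. The space
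$$\mathcal V=\{v:\ v_n=0\text{ for }n\in I_0\cup\{1\}\}$$
is a complement of the column space of $X$. For a subset $\mathcal W$ of a fixed complement, put
$$\mathcal W^+=\{v+X\eta:\ v\in\mathcal W,\ \|\eta\|\le1\}.$$
Its volume is a constant multiple of the $(N-p)$-dimensional volume of $\mathcal W$.

Take integers $i,j\ge1$ with $i+j\le d$, a number $s>0$, and a large $a$. Put $W=a^{1-s}$ and $\lambda=\lambda(v)=v_d/z_d$. Let $\mathcal W_a$ be the set of $v\in\mathcal V$ such that
$$\begin{aligned}
&|v_n|\le1&&\text{for }1<n\le i,\\
&a\le v_n/z_n\le2a&&\text{for }i<n\le d-j\text{ and for }n=d,\\
&|v_n-\lambda z_n|\le W&&\text{for }d-j<n<d,\\
&|v_n|\le\min(1,W)&&\text{for }n\in Z .
\end{aligned}$$
Its volume is of order $a^{d-i-j+1}W^{j-1}\min(1,W)^\rho$. On $\mathcal W_a^+$, there are $d-i$ coordinates of size $O(a)$ and the others are bounded. The density of $\epsilon$ there is thus at least $ca^{-(1+\alpha)(d-i)}$. So, for every $\mathcal W\subset\mathcal W_a$ having at least a fixed fraction of the volume of $\mathcal W_a$,
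$$P(\epsilon\in\mathcal W^+)\ge c\,a^{-\alpha(d-i)-\gamma_j(s)}. \tag{3.7}$$

**Proposition 4** (Lower bounds on the tail). *Let $j$ be an integer.*

*(i) If $d-\kappa<j\le\kappa$, then $\tau(\widehat\beta_K)\le\phi(j)$.*

*(ii) If $\kappa<j\le d-1$, then $\tau(\widehat\beta_K)\le\alpha j$.*

*Both bounds remain true with $\limsup$ in place of $\liminf$ in Definition 2.*

**Proof.** Put $i=d-j$ and $J=\{i+1,\dots,d\}$.

**(i)** Consider the sets $E\supset J$ with $\#E\le d-2$. The columns $2,\dots,d$ of $H$ are independent, so for no such $E$ do they all lie in the span of $H_E$. A vector space is not a finite union of proper subspaces. We can therefore choose $v^0$, supported on $\{2,\dots,i\}$ and with $|v^0|_{[1]}\le\frac12$, such that $Hv^0$ lies in none of these spans. (If $j=d-1$, take $v^0=0$.) Then there is $\delta\in(0,\frac12)$ such that, for every $\beta$, at least $d-1-j$ of the numbers $|v_n^0-x_n^\top\beta|$ with $n\notin J$ exceed $2\delta$.

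Fix $s>s_j$. Let $\mathcal W$ consist of those $v\in\mathcal W_a$ with $|v_n-v_n^0|\le\delta$ for all $n\notin J$. It has at least a fixed fraction of the volume of $\mathcal W_a$. Take a generic $y=v+X\eta\in\mathcal W^+$.

If $\|\beta\|\le c_0a$ with $c_0$ small, then the $j$ absolute residuals indexed by $J$ exceed $ca$, and $d-1-j$ others exceed $\delta$. Since $j\le\kappa\le d-1$, this gives
$$Q(\beta,y)\ge j\log a-C .$$
At the fit $\lambda h+\eta$, there are $i<\kappa$ residuals of size $O(a)$, and the others are $O(W)$. Hence
$$Q(\lambda h+\eta,y)\le\big[\kappa-(\kappa-d+j)s\big]\log a+C .$$
The bracket is smaller than $j$, because $s>s_j$. By Lemma 1, $\|\widehat\beta_K(y)\|>c_0a$ for all large $a$. Now apply (3.7) and let $s\downarrow s_j$.

**(ii)** The columns of $H_J$ are independent. So there is $y^0$, supported on $J$ and with $y^0_nz_n>0$ for $n\in J$, such that $Hy^0$ is not in the span of any $j-1$ columns of $H$. Then (2.2) holds uniformly in a neighborhood of $y^0$. As $y\to y^0$, minimizers of $D_K(\cdot,\cdot,y)$ therefore stay in a compact set and accumulate only at minimizers for $y^0$.

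None of the latter has $\beta=0$, since the derivative of $D_K$ at $(0,\sigma,y^0)$ in the direction $h$ is
$$-2\sum_{n\in J}\frac{y_n^0z_n}{\sigma^2+(y_n^0)^2}<0 .$$
Thus all minimizers have $\|\beta\|\ge c$ when $y$ lies in a small cube centered at $y^0$. By (1.1), $\epsilon/a$ lies in this cube with probability at least $ca^{-\alpha j}$, and then $\|\widehat\beta_K(\epsilon)\|\ge ca$. □

**Theorem 5** (Tail index of the Cauchy estimator). *Assume (1.1), $d\ge3$ and $0<K\le2(d-1)$. Unless $K$ is an even integer with $K\le d$,*
$$P(\|\widehat\beta_K(\epsilon)\|>a)=a^{-\tau_K+o(1)}\qquad(a\to\infty),$$
*with $\tau_K$ given by (3.1). In the excepted case, $\alpha\kappa\le\tau(\widehat\beta_K)\le\alpha(\kappa+1)$.*

**Proof.** Combine Propositions 3 and 4. The term $\alpha\lceil\kappa\rceil$ comes from Proposition 4(ii) if $\kappa$ is not an integer, and from Proposition 4(i) with $j=\kappa$ if $\kappa$ is an integer above $d/2$. In the excepted case $\tau_K=\alpha\kappa$, and Proposition 4(ii) applies with $j=\kappa+1\le d-1$. □

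In particular, the tuning $K=d$ gives the index $\alpha m$ for odd $d$, and an index between $\alpha m$ and $\alpha(m+1)$ for even $d$. This agrees with the familiar link between tails and breakdown. Larger tuning constants can do much better.

## 4. Optimal tuning

We first bound the index of an arbitrary equivariant estimator, which may depend on $f$. The proof is a version of the classical two-point argument: the same data are explained in two ways, with different fits and different scales.

**Proposition 6** (Bound for equivariant estimators). *Let $i,j\ge1$ be integers with $i+j\le d$, and let $0<s\le1$. Every regression and scale equivariant $T$ satisfies*
$$\tau(T)\le\max\{\alpha(d-i)+\gamma_j(s),\ \alpha(d-j)+\gamma_i(1/s)\}.$$
*For $s=1$, regression equivariance suffices.*

**Proof.** For $v\in\mathcal W_a$, put $v'=(v-\lambda z)/W$. Equivariance gives $T(v)-WT(v')=\lambda h$; scale equivariance is not needed when $W=1$. Hence
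$$\|T(v)\|\ge a\|h\|/2\qquad\text{or}\qquad\|T(v')\|\ge a^s\|h\|/2 .$$
One of these alternatives holds on a set $\mathcal W\subset\mathcal W_a$ of at least half the volume. If it is the first, then (3.7) gives
$$P(\|T(\epsilon)\|>ca)\ge c\,a^{-\alpha(d-i)-\gamma_j(s)} .$$

Suppose it is the second. The map $v\mapsto v-\lambda(v)z$ is a fixed linear isomorphism of $\mathcal V$ onto another complement of the column space of $X$. So $\mathcal W'=\{v':v\in\mathcal W\}$ has volume at least
$$c\,W^{-(d-1+\rho)}\,a^{d-i-j+1}\,W^{j-1}.$$
On $(\mathcal W')^+$, there are $d-j$ coordinates of size $O(a^s)$ and the others are bounded. Multiplying the volume by the density bound $ca^{-s(1+\alpha)(d-j)}$, we obtain
$$P(\|T(\epsilon)\|>ca^s)\ge c\,a^{-s\alpha(d-j)-(i-1)-\rho(1-s)}=c\,(a^s)^{-\alpha(d-j)-\gamma_i(1/s)} .$$
One of the two probability bounds holds along a sequence $a\to\infty$. □

Taking $s=1$, and $i=j=1$ or $i=j=d-m$, we find that every regression equivariant estimator satisfies
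$$\tau(T)\le\tau^0:=\alpha m+\min(\alpha,1)(d-m-1). \tag{4.1}$$

For odd $d$, let $\bar s$ be the nonnegative root of
$$(m-1)s^2+(\alpha+\rho)s=m-2+\rho, \tag{4.2}$$
and put $s^*=\min\{\bar s,(m-2)/(m-1)\}$. Define $K^*$ and $\tau^*$ by the following table.

| Case | $K^*$ | $\tau^*$ |
|---|---|---|
| (a) $\alpha\le1$ | $2(d-1)$ | $\alpha(d-1)$ |
| (b) $\alpha>1$, $d$ even | $d+\dfrac{2(d-2)}{1+\alpha}$ | $\dfrac{(1+\alpha)d}2-1$ |
| (c) $\alpha>1$, $d$ odd | $d+1+\dfrac{2s^*}{1-s^*}$ | $\alpha m+(m-1)s^*$ |

In all three cases, $d<K^*\le2(d-1)$.

**Theorem 7** (Optimal tail index). *Assume (1.1) and $d\ge3$. Every regression and scale equivariant estimator has tail index at most $\tau^*$. The Cauchy estimator with tuning constant $K^*$ has tail index exactly $\tau^*$.*

**Proof.** We have $\tau^*=\tau^0$ except in Case (c) with $\bar s<(m-2)/(m-1)$. In that situation $m\ge3$ and $0<\bar s<1$. Apply Proposition 6 with $i=m-1$, $j=m$ and $s=\bar s$. By (4.2), both terms of the maximum equal $\tau^*$. Together with (4.1), this proves the first assertion.

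By Proposition 3, it remains to check that $\tau_{K^*}\ge\tau^*$. Let $\kappa=K^*/2$ and regard $\phi$ as a function of real $j\in(d-\kappa,\kappa]$. With $g=\kappa-d+j$,
$$s_j=\frac{2\kappa-d}g-1,\qquad(j-1)s_j=\frac{(d-1-\kappa)(2\kappa-d)}g-g+\text{const}.$$
So both $\phi$ and $\phi_0(j)=\alpha j+(j-1)s_j\le\phi(j)$ are convex. Since $\phi(\kappa)=\alpha\kappa\le\alpha\lceil\kappa\rceil$, it suffices to show that $\phi\ge\tau^*$ at $\kappa$ and at the integers of its domain.

*Case (a).* Here $\phi_0(j)=\alpha j+d-1-j\ge\alpha(d-1)$.

*Case (b).* We have $s_m=1$ and
$$\phi_0'(m)=\alpha+1-\frac{2(m-1)}{\kappa-m}=0 .$$
Hence $\phi\ge\phi_0(m)=\tau^*$.

*Case (c).* If $d=3$, then $\kappa=2$ and $\tau_{K^*}=2\alpha=\tau^*$. Let $d\ge5$. Then $s_m=s^*$, $s_{m-1}=1/s^*$ and $\phi(m)=\tau^*$. By (4.2), $\phi(m-1)\ge\phi(m)$, with equality if $s^*=\bar s$. Convexity gives $\phi(j)\ge\tau^*$ for $j\le m-1$, and also for $j\ge m$ if $s^*=\bar s$. If $s^*<\bar s$, then $\kappa=d-1$, and for $j\ge m$ the function $\phi(j)=(\alpha-1)j+d-1$ is increasing. □

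Substituting $s=(m-2)/(m-1)$ in (4.2) shows that $\tau^*<\tau^0$ exactly when $d$ is odd and $\rho<(\alpha-1)(m-2)$. The optimal index may then be irrational even for integer $\alpha$. For a location estimated from five observations with $t_2$ errors, $\tau^0=7$ and $\tau^*=5+\sqrt3$.

We now bring in the breakdown point.

**Definition 3** (Uniform breakdown point). An estimator $T$ has *uniform breakdown point at least $M/N$* if
$$\sup\{\|T(y)\|:\ |y|_{[M]}\le1\}<\infty .$$

This requires the effect of $M-1$ arbitrary responses to be bounded uniformly over clean data in the unit cube, rather than at a single data set. Without scale equivariance, the requirement does not conflict with light tails.

**Proposition 8** (Fixed scale). *Let $\widehat\beta^{\,0}$ be a regression equivariant minimizer of $D_K(\beta,1,y)$. It has tail index $\tau^0$ and uniform breakdown point at least $m/N$.*

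**Proof.** Repeat the proof of Proposition 3 with $\tau^0$ in place of $\tau_K$ and $l_n=\max\{0,\lceil\log|r_n|\rceil\}$. Let $\bar a$ and $\bar b$ be the means of $a_t$ and $b_t$ over $0\le t<L$. Comparison with $\beta=0$ gives $\sum l_n\le\sum k_n+C$. The levels $t\ge L$ again cancel up to a constant, so $\bar b\le\bar a+C/L$. By (3.4) and monotonicity, $x=\max(\bar a,\bar b)\ge m$. Hence
$$\Lambda/L\ge\alpha x+(d-1-x)^+-C/L\ge\tau^0-C/L .$$
With (4.1), this gives the index.

For the breakdown point we follow Mizera and Müller (1999). Let $|y|_{[m]}\le1$ and let $\|\beta\|$ be large. Consider $D_K(\beta,1,y)-D_K(0,1,y)$. Each of the $m-1$ absolutely largest observations contributes at least $-2\log\|\beta\|-C$. By (2.1), at least $d-m+1>m-1$ others contribute at least $2\log\|\beta\|-C$ each. The rest contribute at least $-\log2$ each. The difference is therefore positive beyond a fixed radius. □

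**Theorem 9** (Tail index against breakdown point). *Assume (1.1) and $d\ge3$, and let $M\in\{1,\dots,m\}$. Among regression and scale equivariant estimators with uniform breakdown point at least $M/N$, the maximal tail index is*
$$\min\{\tau^*,\ \alpha(d-M+1)\}.$$

**Proof.** The upper bound adapts the location arguments of He et al. (1990) and Kušnier and Mizera (2001). Definition 3 and equivariance give
$$\|T(y)-ah\|\le C|y-az|_{[M]}.$$
The event that $|\epsilon_n-az_n|\le\delta a$ for all $n\ge M$ has probability at least $ca^{-\alpha(d-M+1)}$. For small $\delta$, it forces $\|T(\epsilon)\|\ge a\|h\|/2$. Hence $\tau(T)\le\alpha(d-M+1)$, and $\tau(T)\le\tau^*$ by Theorem 7.

To attain the bound, let $\widetilde\beta$ be an equivariant minimizer of $|y-X\beta|_{[M]}$, and let $q(y)$ be the minimum. This is the least quantile of squares estimator (Rousseeuw and Leroy 1987). Choose $C_0$ so that $|X\beta|_{[d]}\ge2\|\beta\|/C_0$ for all $\beta$. Let $T$ be the Euclidean projection of $\widehat\beta_{K^*}$ onto the closed ball with center $\widetilde\beta$ and radius $C_0q(y)$. Then $T$ is regression and scale equivariant.

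Since $2(M-1)<d$, we have
$$|X\widetilde\beta|_{[d]}\le|y|_{[M]}+q(y)\le2|y|_{[M]} .$$
So $\|T(y)\|\le C|y|_{[M]}$, which gives the required breakdown point.

If the ball contains $0$, then $\|T\|\le\|\widehat\beta_{K^*}\|$. Otherwise $q(y)<\|\widetilde\beta\|/C_0$ and $\|T\|\le2\|\widetilde\beta\|$. In that case, at least $d$ fitted values of $\widetilde\beta$ have absolute value at least $2\|\widetilde\beta\|/C_0$, and at most $M-1$ of its absolute residuals exceed $q(y)$. Thus $|y|_{[d-M+1]}\ge\|\widetilde\beta\|/C_0$. In either case,
$$\|T(\epsilon)\|\le\max\big\{\|\widehat\beta_{K^*}(\epsilon)\|,\ 2C_0|\epsilon|_{[d-M+1]}\big\}.$$
The assertion follows from Theorem 7 and the bound $P(|\epsilon|_{[d-M+1]}>a)\le Ca^{-\alpha(d-M+1)}$. □

## 5. Conclusion

Consider a straight line fitted at $21$ distinct points, so that $d=20$ and $\rho=0$. Theorems 5 and 7 give the following tail indices.

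| Errors | Maximum likelihood, scale unknown | $K=d=20$ | Optimal tuning |
|---|---|---|---|
| Cauchy | $11$ | between $10$ and $11$ | $19$, at $K^*=38$ |
| $t_3$ | $18$ | between $30$ and $33$ | $39$, at $K^*=29$ |

The optimal tuning thus differs from both the likelihood and the breakdown choices. For designs in general position, with $p$ fixed, $\alpha>1$ and $N\to\infty$, it amounts to fitting a $t_\nu$ likelihood with $\nu\to(\alpha-1)/(\alpha+3)$.

With the scale fixed, the Cauchy estimator has the highest breakdown point and the highest tail index at once. With the scale estimated, the family of Mizera and Müller (2002) still contains an estimator with the lightest tails that equivariance permits. However, no regression and scale equivariant estimator with uniform breakdown point $m/N$ has an index above $\alpha(\lfloor d/2\rfloor+1)$. For Cauchy errors and large $d$, this is about half of the optimum $d-1$.

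These results concern the far tails at a fixed design. They make no claim about efficiency, and they do not cover tuning constants above $2(d-1)$.

## References

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58**, 1195–1214.

Jurečková, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* **9**, 578–585.

Jurečková, J. (2012). Tail-behavior of estimators and of their one-step versions. *J. Soc. Française Statist.* **153**(1), 44–51.

Kušnier, J. and Mizera, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Ann. Inst. Statist. Math.* **53**, 244–261.

Mizera, I. and Müller, Ch. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27**, 1164–1177.

Mizera, I. and Müller, Ch. H. (2002). Breakdown points of Cauchy regression-scale estimators. *Statist. Probab. Lett.* **57**, 79–89.

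Müller, Ch. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference* **45**, 413–427.

Okamura, K. (2025). Asymptotics of the maximum likelihood estimator of the location parameter of Pearson Type VII distribution. arXiv:2511.03535.

Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection.* Wiley, New York.

Shephard, G. C. (1974). Combinatorial properties of associated zonotopes. *Canad. J. Math.* **26**, 302–321.
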